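# Privacy against Partial Observers in the Adversarial Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the privacy loss of a near-optimal bandit algorithm grows with the number of its actions that an observer sees. For $K$ arms, $T$ rounds and an oblivious adversary, we give an algorithm that is $(\epsilon,\delta)$-differentially private against any $m$ actions other than the protected user's own. Its regret is $\tilde O(\sqrt{KT}+\sqrt{\min\{m,K\}}/\epsilon)$, whereas the best adversarial bound we know of was $O(\sqrt{KT/\epsilon})$ for every $m$. When $T\ge K^{1+\Omega(1)}$, a lower bound shows that, up to logarithms, privacy is free exactly down to $\epsilon=\sqrt{\min\{m,K\}/(KT)}$. For one action and $\delta=0$, our privacy term is $O(\ln K/\epsilon)$, which is optimal even with full information. Showing the observer the user's own action as well raises the cost to $\Omega(K/\epsilon)$.

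## 1 Introduction

In the adversarial bandit problem, an agent repeatedly chooses one of $K$ arms and sees only the gain of that arm. Over $T$ rounds it can come within $O(\sqrt{KT})$ of the best fixed arm, and this is optimal (Auer et al. 2002; Audibert and Bubeck 2010). When each round is a patient and each arm a treatment, later choices can reveal how an earlier patient responded.

Tossou and Dimitrakakis (2017) give two definitions of privacy for this problem. The *single-round* one protects a user against someone who sees one action. The *cumulative* one, on which their results focus, protects against someone who sees all actions. Many observers lie in between: a group of $m$ patients who compare notes knows $m$ treatments. How much must a good bandit algorithm leak to them?

Under cumulative privacy, Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) obtain regret $\tilde O(\sqrt{KT}/\epsilon)$. Asi, Raman and Talwar (2025) improve this to $O(\sqrt{KT/\epsilon})$. The closest work to ours is Luu (2026), on *joint* privacy (Kearns et al. 2014), where the observer sees every action but the user's own. For i.i.d. gains, Luu finds the minimax regret up to logarithms and shows that joint privacy is free down to $\epsilon\approx T^{-1/2}$. Luu also shows that cumulative privacy costs $\Omega(\min\{T,K/\epsilon\})$. Outside bandits, observers of a single output appear in marginal privacy (Kannan et al. 2015) and private prediction (Dwork and Feldman 2018).

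We show that the answer, up to logarithms and for $T\ge K^{1+\Omega(1)}$, is
$$\epsilon_m=\sqrt{\frac{\min\{m,K\}}{KT}}.$$
The loss grows like $\sqrt m$ until the observer has seen $K$ actions, and then it stops growing. One algorithm with regret $\tilde O(\sqrt{KT})$ attains this for all $m$ at once.

Both ends of the range improve on earlier bounds:

- For joint privacy with $\epsilon=T^{-1/2}$, the adversarial regret falls from $O(K^{1/2}T^{3/4})$ to $\tilde O(\sqrt{KT})$.
- For single-round privacy, we keep regret $\tilde O(\sqrt{KT})$ at $\epsilon=(KT)^{-1/2}$. At that level, Luu's lower bound for jointly private algorithms is $\Omega(K^{2/3}T^{1/2})$ when $T\ge K^2$.

The main obstacle, noted by Asi, Raman and Talwar for EXP3, is feedback. One changed gain alters the sampling probabilities, and these alter every later estimate. Our main tool is an exact derivative formula in which this feedback is almost a martingale.

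Section 2 gives the definitions. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 The Multi-Armed Bandit problem

An oblivious adversary fixes a table of gains $g_{i,t}\in[0,1]$ for arms $i\in\mathcal A=\{1,\dots,K\}$ and rounds $t\le T$, where $T\ge K\ge2$. At round $t$ the agent plays $I_t$ and observes $g_{I_t,t}$.

**Regret.** We use the worst-case expected regret against the fixed oracle,
$$R=\sup_g\Big(\max_k\sum_t g_{k,t}-\mathbb E\sum_t g_{I_t,t}\Big).$$
Every algorithm has $R\ge\sqrt{KT}/20$ (Auer et al. 2002, Theorem 5.1).

### 2.2 Differential Privacy

**Definition 2.1.** An algorithm is *$(\epsilon,\delta)$-private against $m$ actions* if
$$\mathbb P_g(I_O\in S)\le e^\epsilon\,\mathbb P_{g'}(I_O\in S)+\delta$$
whenever $g$ and $g'$ differ only in one round $s$, $O$ is a set of at most $m$ rounds with $s\notin O$, and $S\subseteq\mathcal A^O$. Here $I_O=(I_t)_{t\in O}$, and all $K$ gains of round $s$ may change.

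For $m=1$ this is the single-round definition of Tossou and Dimitrakakis, required at every round. For $m=T-1$ it is joint privacy. It differs from the instantaneous privacy of Basu, Dimitrakakis and Tossou (2019), which conditions on all past actions.

These guarantees do not compose. With two arms, let $I_1=1$, let $I_2$ be uniform, and let $I_3=I_2$ exactly when $g_{1,1}=1$. Each action alone reveals nothing, but $(I_2,I_3)$ reveals whether $g_{1,1}=1$.

**Notation.** We assume $0<\epsilon\le1$. The letters $C,c$ denote positive absolute constants that may change between lines. We write $|v|$ for the maximum norm, $\partial_v$ for a directional derivative, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$.

**Martingale inequalities.** Let $d_r$ be martingale differences and $k\ge2$.

* **(F1)** $\|\sum d_r\|_k\le C\sqrt k\,\|(\sum\mathbb E[d_r^2\mid\text{past}])^{1/2}\|_k+Ck\,\|\max_r|d_r|\|_k$ (Pinelis 1994, Theorem 4.1).
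* **(F2)** $\|(\sum d_r^2)^{1/2}\|_k\le(k-1)\|\sum d_r\|_k$ (Burkholder 1988).

The usual exponential supermartingales give two more facts.

* **(F3)** If $y_r\in[0,1]$ are adapted and their conditional means sum to at most $A$, then $\mathbb P(\sum y_r>2A+x)\le e^{-x}$.
* **(F4)** If $\alpha_r$ are predictable and $Z_r$ are fresh standard normals, then $\mathbb P(\sum\alpha_rZ_r\ge x,\ \sum\alpha_r^2\le V)\le e^{-x^2/(2V)}$.

## 3 Algorithms and Analysis

### 3.1 DP-INF-Mask: Privacy through cover rounds

Assume $T\ge4K$. The algorithm has parameters $q\in[\ln T,\sqrt T]$ and $\eta>0$. We take
$$W=\lceil\sqrt{KT}\rceil,\qquad\gamma=K/W\le\tfrac12,\qquad\sigma^2=2000q,\qquad\eta\le\frac{c_0}{Wq^2},$$
where $c_0$ is a sufficiently small absolute constant. Note that $q>2$ and $K\le W\le T\le e^q$.

**From scores to probabilities.** We use an implicitly normalized forecaster (Audibert and Bubeck 2010). Let $\varphi(z)=e^z$ for $z\ge0$ and $\varphi(z)=(1-z/2)^{-2}$ for $z\le0$, so that $\varphi'=\min\{\varphi,\varphi^{3/2}\}$. For $x\in\mathbb R^K$ define
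$$Q_i(x)=\varphi(\eta x_i-\lambda)/K,\qquad P_i(x)=(1-\gamma)Q_i(x)+1/W,$$
where $\lambda$ is chosen so that $\sum_iQ_i(x)=1$. Implicit differentiation gives
$$\partial_vQ_i=\eta\psi_i(v_i-\bar v),\qquad\psi_i=Q_i\min\{1,\sqrt{KQ_i}\},\qquad\bar v=\frac{\sum_k\psi_kv_k}{\sum_k\psi_k}.\tag{1}$$
Hence $|\partial_v\ln Q_i|\le2\eta|v|$, and
$$|\partial_v\ln P_i|\le2\eta|v|\min\{1,\sqrt{2KP_i}\}.\tag{2}$$

**The mask.** Let $L=\lceil\log_2T\rceil+1$. For each $k=0,\dots,L-1$, cut the rounds into consecutive blocks of length $2^k$. Give each block $B$ an independent standard normal vector $\omega_B\in\mathbb R^K$, and set
$$N_t=\rho\sum_{B\ni t}\omega_B,\qquad\rho=\frac1{50\eta\sqrt{qL}}.$$
The mask $\xi_t$ is $N_t$ with each coordinate clipped to $[-\frac1{10\eta},\frac1{10\eta}]$.

> **Algorithm 1: DP-INF-Mask.** Let $H(x)=1-(1-x)_+^2$. For $t=1,\dots,T$:
>
> 1. Compute $p_t=P(X_t)$, where
> $$X_{i,t}=\sum_{r<t}\Big[\mathbb 1\{J_r=i\}\frac{U_r\,g_{i,r}}{p_{i,r}}H\big((t-r)p_{i,r}\big)+\frac{\sigma Z_{i,r}}{\sqrt{p_{i,r}}}\Big].$$
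> 2. Draw $J_t=i$ with probability $p_{i,t}/2$, and $J_t=0$ with probability $1/2$. Independently, draw $U_t$ uniform on $[0,4]$ and a standard normal $Z_t\in\mathbb R^K$.
> 3. If $J_t\ne0$ (a *learning round*), play $I_t=J_t$.
> 4. If $J_t=0$ (a *cover round*), play $I_t\sim2P(X_t+\xi_t)-P(X_t)$ and ignore the gain.

By (2), $P_i(X_t)\le e^{0.2}P_i(X_t+\xi_t)$, so step 4 uses a probability vector. Given the past and the mask, $I_t$ has law $P(X_t+\xi_t)$. We call $(X,J,U,Z)$ the *core*. It is independent of the mask.

Each ingredient has one job:

- The polynomial tail of $\varphi$ makes rarely played arms react slowly.
- The multiplier $U_t$ interpolates continuously between using a gain and ignoring it.
- The function $H$ releases an estimate over $\lceil1/p_{i,r}\rceil\le W$ rounds, slowly enough for the Gaussian noise to hide which arm received it.
- The mask limits what can be learned from many actions.

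Dyadic noise comes from Dwork et al. (2010) and Chan, Shi and Song (2011). Giving it the same law in every round comes from Agarwal and Singh (2017). Luu (2026) amplifies privacy by hiding the explored arm in the i.i.d. setting. A randomized importance-weighted estimator is paired with a modified Tsallis regularizer in arXiv:2612.32604, for the different purpose of monotone allocation.

Put
$$y_{i,t}=\mathbb 1\{J_t=i\}\frac{U_tg_{i,t}}{p_{i,t}},\qquad\hat g_{i,t}=y_{i,t}+\frac{\sigma Z_{i,t}}{\sqrt{p_{i,t}}},\qquad M_t=\sum_{r<t}\hat g_r.$$
Given the past, $\hat g_{i,t}$ has mean $g_{i,t}$ and second moment at most $(3+\sigma^2)/p_{i,t}$. The number of estimates of arm $i$ still being released at round $t$ is
$$n_{i,t}=\sum_{r<t}\mathbb 1\{J_r=i,\ (t-r)p_{i,r}<1\}.$$
The conditional means of its terms sum to at most $\sum_{n\le W}1/(2n)\le q$.

**Lemma 3.1.** With probability at least $1-e^{-7q}$, for all $i$, $t$ and $r$ with $|t-r|\le W$,
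$$|M_t-X_t|\le50qW,\qquad|\hat g_t|\le250qW,\qquad p_{i,t}\le2p_{i,r}.$$
The last bound also holds with this probability if some releases are multiplied by fixed factors in $[0,1]$.

*Proof.* We have $0\le y_{i,r}\le4W$, with conditional mean at most $1$. By (F3), its sum over an interval of at most $2W$ rounds exceeds $50qW$ with probability at most $e^{-10q}$. By (F4), the sum of $\sigma Z_{i,r}/\sqrt{p_{i,r}}$ over an interval of at most $W$ rounds exceeds $200qW$ in absolute value with probability at most $2e^{-10q}$. Take a union bound over arms and intervals.

Every release ends within $W$ rounds. This gives the first two bounds, and also $|X_t-X_r|\le250qW$. The third bound follows from (2). Reducing releases does not affect this argument. ∎

**Theorem 3.1 (Regret).** DP-INF-Mask has $R\le C\ln K/\eta$.

*Proof.* The mask is independent of the core, and the law of $\xi_t$ does not depend on $t$. It therefore suffices to lower bound $\sum_t\mathbb E\langle P(X_t+\xi),g_t\rangle$ for a fixed $\xi$ with $|\xi|\le1/(10\eta)$.

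On the simplex, let $\Omega(\pi)=\frac1K\sum_i\int_1^{K\pi_i}\varphi^{-1}$. It is nonnegative and at most $1+\ln K$ at the vertices. The function $\Phi(x)=\max_\pi\{\langle\pi,x\rangle-\Omega(\pi)/\eta\}$ has gradient $Q$. For every arm $k$,
$$\Phi(M_{T+1}+\xi)-\Phi(\xi)\ge M_{k,T+1}-(2+\ln K)/\eta.$$
By (1), $\nabla^2\Phi\preceq\eta\,\mathrm{diag}(Q)$.

On the event of Lemma 3.1, every $z$ in the convex hull of $X_t+\xi$, $M_t+\xi$ and $M_{t+1}+\xi$ has $|z-X_t|\le1/(3\eta)$. So $Q_i(z)\le4p_{i,t}$, and
$$\Phi(M_{t+1}+\xi)-\Phi(M_t+\xi)-\langle Q(M_t+\xi),\hat g_t\rangle\le2\eta\sum_ip_{i,t}\hat g_{i,t}^2.$$
Off that event the left side is at most $2|\hat g_t|$. Since $\mathbb E|\hat g_t|^2\le CqT^2$, Cauchy–Schwarz bounds the total contribution of this case by $C$. Summing over $t$,
$$\sum_tg_{k,t}\le\sum_t\mathbb E\langle Q(M_t+\xi),g_t\rangle+\frac{2+\ln K}\eta+C\eta qKT+C.$$

It remains to replace $M_t$ by $X_t$. On the same event, $0\le p_{i,t}(M_{i,t}-X_{i,t})\le8n_{i,t}$. By (1),
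$$\sum_i|Q_i(M_t+\xi)-Q_i(X_t+\xi)|\le8\eta\sum_ip_{i,t}(M_{i,t}-X_{i,t})\le64\eta\sum_in_{i,t}.$$
As $\mathbb En_{i,t}\le q$, the replacement costs at most $C\eta qKT+C$. Replacing $Q$ by $P$ costs at most $\gamma T$. Both $\eta qKT$ and $\gamma T$ are at most $\sqrt{KT}\le1/\eta$. ∎

### 3.2 How a change in the scores propagates

Fix a table, a set $O$ of at most $m$ rounds, and $S\subseteq\mathcal A^O$. Fix also a round $u$ and any values of $X_1,\dots,X_u$ and $(J_r,U_r)_{r<u}$. All expectations in this subsection are conditional on these values.

Let $F=\mathbb P(I_O\in S)$. We bound its derivative $\partial_aF$ when $X_u$ moves in a direction $a\in\mathbb R^K$ and the releases still due from earlier rounds stay fixed.

Define the *tangent process* by $v_t=0$ for $t<u$ and, for $t\ge u$,
$$v_{i,t}=a_i+\sum_{u\le r<t}D_{i,r,t},$$
where
$$D_{i,r,t}=\zeta_{i,r}\Big[\mathbb 1\{J_r=i\}\frac{g_{i,r}}{p_{i,r}}\kappa\big(U_r,(t-r)p_{i,r}\big)-\frac{\sigma Z_{i,r}}{2\sqrt{p_{i,r}}}\Big],$$
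$$\zeta_{i,r}=\partial_{v_r}\ln P_i(X_r),\qquad\kappa(U,x)=(4-2U)H(x)+UxH'(x).$$
This process depends only on the core. Define also
$$\chi_r=\mathbb 1\{J_r=0\}\,\frac{2\,\partial_{v_r}P_{I_r}(X_r+\xi_r)}{2P_{I_r}(X_r+\xi_r)-P_{I_r}(X_r)}.$$
By (2), $|\chi_r|\le6\eta|v_r|$.

The next lemma mixes the pathwise and likelihood-ratio derivatives used in simulation (Glasserman 2004). All the feedback goes into the pathwise part.

**Lemma 3.2.** $\partial_aF=\mathbb E\big[\mathbb 1\{I_O\in S\}\sum_{r\in O}\chi_r\big]$.

*Proof.* Condition on the mask and on the arms played before $u$, whose law does not depend on $X_u$. At round $r\ge u$, let $b_t$ for $t\ge r$ be the value that $X_t$ would take if rounds $r,r+1,\dots$ contributed nothing. The arms played so far and $b=(b_r,\dots,b_T)$ form a Markov state. Let $F_r$ be the probability of $\{I_O\in S\}$ as a function of this state.

Write $p=P(b_r)$. Let $f_i(y)$ be the mean over $Z_r$ of $F_{r+1}$ when $J_r=i$ and $U_r=y$. Playing $i$ in a cover round leads to the same state as $y=0$. Hence
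$$F_r=\sum_i\frac{p_i}2\,\mathbb Ef_i(U_r)+\sum_i\Big(P_i(b_r+\xi_r)-\frac{p_i}2\Big)f_i(0).$$
The functions $P$ and $H$ are $C^1$ with bounded derivatives on their domains, and $P_i\ge1/W$. By backward induction, $F_r$ is $C^1$ in $b$ with bounded gradient, so we may differentiate under the expectation.

Take a direction $\dot b$ and put $\zeta_i=\partial_{\dot b_r}\ln P_i(b_r)$ and $x=(t-r)p_i$. Three kinds of terms arise.

1. *The next state moves*, with $J_r,U_r,Z_r$ frozen. Its coordinate $(i,t)$ moves at rate
$$\dot b_{i,t}+\zeta_i\Big[\mathbb 1\{J_r=i\}\frac{U_rg_{i,r}}{p_i}\big(xH'(x)-H(x)\big)-\frac{\sigma Z_{i,r}}{2\sqrt{p_i}}\Big].$$

2. *The weights $p_i/2$ move.* This contributes $\sum_i\frac{p_i\zeta_i}2(\mathbb Ef_i(U_r)-f_i(0))$. Integration by parts gives
$$\mathbb Ef_i(U_r)-f_i(0)=\mathbb E[(4-U_r)f_i'(U_r)].$$
So this contribution is the same as adding $\zeta_i\mathbb 1\{J_r=i\}(4-U_r)g_{i,r}H(x)/p_i$ to the rate above.

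3. *The weights $P_i(b_r+\xi_r)$ move.* This contributes $\sum_if_i(0)\,\partial_{\dot b_r}P_i(b_r+\xi_r)$.

When $\dot b_r=v_r$, the first two kinds give the new direction $\dot b'_{i,t}=\dot b_{i,t}+D_{i,r,t}$, and the third equals $\mathbb E[\chi_rF_{r+1}]$. That is,
$$\partial_{\dot b}F_r=\mathbb E\,\partial_{\dot b'}F_{r+1}+\mathbb E[\chi_rF_{r+1}].$$
Start from $\dot b=(a,\dots,a)$ at round $u$. Then $\dot b_r=v_r$ at each round $r$, and $F_{T+1}$ depends only on the arms played. Iterating gives $\partial_aF=\mathbb E[\mathbb 1\{I_O\in S\}\sum_r\chi_r]$.

Given the core and the mask, the arms $I_r$ are independent, and $\chi_r$ is a centered function of $I_r$. So the terms with $r\notin O$ vanish. ∎

We next show that the tangent process stays near $a$ and has bounded quadratic variation. Write $v^*=\max_t|v_t|$.

**Lemma 3.3.**

(a) $\|\max_{t\ge u}|v_t-a|\|_{2q}\le|a|/q$. In particular, $\|v^*\|_{2q}\le2|a|$.

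(b) For every arm $i$ and all fixed rounds $t_0<t_1<\cdots$,
$$\Big\|\Big(\sum_l(v_{i,t_l}-v_{i,t_{l-1}})^2\Big)^{1/2}\Big\|_q\le C|a|.$$

*Proof.* (a) The norm $\mu=\|v^*\|_{2q}$ is finite, because $v^*$ is bounded by a polynomial in the $|Z_{i,r}|$. By (2),
$$|\zeta_{i,r}|\le2\eta|v_r|,\qquad\zeta_{i,r}^2/p_{i,r}\le8\eta^2K|v_r|^2.\tag{3}$$
Also $|\kappa|\le6$ and $0\le\mathbb E\kappa(U,x)=2xH'(x)\le\mathbb 1\{x<1\}$. For fixed $i$ and $t$, the terms $D_{i,r,t}$ therefore satisfy three bounds.

- Their conditional means are at most $\eta v^*\mathbb 1\{t-r<W\}$ in absolute value, and these bounds sum to at most $\eta Wv^*$.
- Their conditional second moments sum to at most $C\eta^2qKT(v^*)^2$.
- Each has $|D_{i,r,t}|\le12\eta Wv^*+C\eta\sqrt{qK}\,|v_r||Z_{i,r}|$.

In the last bound, $Z_{i,r}$ is independent of $v_r$. A maximum over at most $e^{2q}$ variables raises the $2q$-norm by a factor of at most $e$. Since $q\le\sqrt T$,
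$$\|\max_r|D_{i,r,t}|\|_{2q}\le C\eta(W+q\sqrt K)\mu\le C\eta W\mu.$$
Applying (F1) to the centered terms gives
$$\|v_{i,t}-a_i\|_{2q}\le Cq\eta W\mu\le Cc_0\mu/q.\tag{4}$$
The maximum over $(i,t)$ costs another factor $e$. For small $c_0$ we obtain $\|\max_{t\ge u}|v_t-a|\|_{2q}\le\mu/(2q)$. Hence $\mu\le2|a|$, and (a) follows.

(b) Write
$$v_{i,t}=a_i\mathbb 1\{t\ge u\}+Y_t+\sum_{r\ge u}\tau_r(t).$$
Here $Y_t$ is $\sum_{u\le r<t}D_{i,r,t}$ with $\kappa$ replaced by its final value $4-2U_r$, and $\tau_r(t)$ is the remainder from round $r$, with $\tau_r(t)=0$ for $t\le r$. The first term contributes at most $|a|$.

The process $Y_t$ is a martingale, and the proof of (4) gives $\|Y_t\|_q\le C|a|/q$. By (F2), applied along the rounds $t_l$, it contributes at most $C|a|$.

The remainder $\tau_r(t)$ vanishes unless $J_r=i$ and $0<(t-r)p_{i,r}<1$. Its total variation in $t$ is at most $C\mathbb 1\{J_r=i\}|\zeta_{i,r}|/p_{i,r}$. Let $n^*$ be the maximum over $t$ of $n_{i,t}$, counting only rounds $r\ge u$. At most $2n^*$ remainders enter any one increment. By Cauchy–Schwarz and (3),
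$$\sum_l\Big(\sum_r\big(\tau_r(t_l)-\tau_r(t_{l-1})\big)\Big)^2\le C\eta^2K(v^*)^2n^*\Theta,\qquad\Theta=\sum_{r\ge u}\frac{\mathbb 1\{J_r=i\}}{p_{i,r}}.$$
By (F3), $\|n^*\|_{2q}\le5q$ and $\|\Theta\|_{2q}\le T+2qW$. By Hölder's inequality, the remainders contribute at most $C\eta\sqrt{Kq(T+2qW)}\,|a|\le C|a|$. ∎

**Lemma 3.4.**

(a) $|\partial_aF|\le\Gamma|a|(F+e^{-q})$, where $\Gamma=C\eta q^2\sqrt{\min\{m,K\}}$.

(b) For the event $\{I_t=j\}$ with $t\ge u$,
$$|\partial_aF|\le\sum_i|a_i|\,\mathbb E|\partial_iP_j(X_t+\xi_t)|+\frac{2e\eta}q|a|F.$$

*Proof.* (a) We prove two bounds and then use $F^{1-1/q}\le e(F+e^{-q})$.

*Few actions.* Given the core and the mask, $\sum_{r\in O}\chi_r$ is a sum of at most $m$ independent centered terms, each bounded by $6\eta v^*$. By Hoeffding's inequality and Lemma 3.3(a), its $q$-norm is at most $C\eta\sqrt{mq}\,|a|$. Lemma 3.2 and Hölder's inequality give
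$$|\partial_aF|\le C\eta\sqrt{mq}\,|a|F^{1-1/q}.$$

*Many actions.* Let $h(\xi)=\mathbb P(I_O\in S\mid\text{core},\xi)$. With the core frozen, $\chi_r$ is the derivative of the log-probability of $I_r$ when $\xi_r$ moves in direction $v_r$. So Lemma 3.2 reads
$$\partial_aF=\mathbb E\sum_r\langle\nabla_{\xi_r}h,v_r\rangle.\tag{5}$$
We realize this move of the mask by moving $\omega$. Put $w_B=v_1$ for the top block. For any other block $B$, with parent $B'$, put $w_B=v_{\min B}-v_{\min B'}$. Then $\sum_{B\ni t}w_B=v_t$.

Within one level, the $w_B$ are increments of $v$ over non-overlapping intervals. Summing the square of Lemma 3.3(b) over arms and levels shows that the Euclidean length of $w$ has $q$-norm at most $C\sqrt{KL}\,|a|$.

Regard $h$ as a Lipschitz function of $\omega$. Its derivative in direction $w/\rho$ equals the sum in (5) unless some coordinate is clipped. Clipping is independent of the core and has probability at most $2KTe^{-12q}\le2e^{-10q}$. Both quantities are always at most $6\eta Tv^*$ in absolute value. Gaussian integration by parts, given the core, therefore yields
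$$|\partial_aF|\le\rho^{-1}\big|\mathbb E[h\,\langle w,\omega\rangle]\big|+C\eta|a|e^{-q}.$$
Given the core, $\langle w,\omega\rangle$ is a centered normal variable, so $\|\langle w,\omega\rangle\|_q\le C\sqrt{qKL}\,|a|$. Also $0\le h\le1$ and $\mathbb Eh=F$. By Hölder's inequality, the first term is at most $C\eta qL\sqrt K\,|a|F^{1-1/q}$. Finally, $L\le3q$.

(b) Here $F=\mathbb EP_j(X_t+\xi_t)\ge e^{-q}$, and Lemma 3.2 gives $\partial_aF=\mathbb E\,\partial_{v_t}P_j(X_t+\xi_t)$. Split $v_t=a+(v_t-a)$. By (2), Hölder's inequality and Lemma 3.3(a), the second part contributes at most $2\eta(|a|/q)F^{1-1/q}\le2e\eta|a|F/q$. ∎

### 3.3 Leveraging the secrecy of the user's arm

A user moves one score by about $1/p_{i,s}$ with probability about $p_{i,s}$. Applying Lemma 3.4 to each arm separately would lose a factor $K$. We avoid this by showing that the scores reveal little about $J_s$. The $K$ possible moves can then be averaged into one small direction.

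**Theorem 3.2 (Privacy).**

(a) If $\epsilon\ge C\eta q^3\sqrt{\min\{m,K\}}$, then DP-INF-Mask is $(\epsilon,2e^{-q})$-private against $m$ actions.

(b) If $\epsilon\ge200\eta$, then it is $(\epsilon,0)$-private against one action.

*Proof.* Fix $s$, a set $O$ with $s\notin O$, and $S$. We compare a table $g$ with the table $g^0$ obtained by setting round $s$ to zero. Write $\pi_g$ and $\pi_0$ for the two probabilities of $\{I_O\in S\}$, and $\mathbb E_0$ for expectation under $g^0$.

*Step 1: interpolation.* If $J_s=i$, then round $s$ adds $U_sd_{i,u}$ to score $i$ between rounds $u$ and $u+1$, for $u\ge s$, where
$$d_{i,u}=\frac{g_{i,s}}{p_{i,s}}\Big[H\big((u+1-s)p_{i,s}\big)-H\big((u-s)p_{i,s}\big)\Big].$$
We have $0\le d_{i,u}\le2\cdot\mathbb 1\{(u-s)p_{i,s}<1\}$, so only $s\le u<s+W$ matter. Over this range,
$$\sum_up_{i,s}d_{i,u}\le1,\qquad p_{i,s}d_{i,u}\le\beta_u:=\frac2{\max\{1,u-s\}},\qquad\sum_u\beta_u\le4q.\tag{6}$$

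For $\theta\in[0,1]$, let run $(u,\theta)$ multiply round $s$'s release at step $r$ by $\theta_r$, where $\theta_r=1$ for $r<u$, $\theta_u=\theta$, and $\theta_r=0$ for $r>u$. Let $\pi(u,\theta)$ be the probability of the event in this run. Then $\pi(s,0)=\pi_0$, $\pi(u,1)=\pi(u+1,0)$, and the last value is $\pi_g$.

Let $\mathcal V$ consist of $X_1,\dots,X_{u+1}$ and of $(J_r,U_r)$ for $r\le u$, $r\ne s$. Round $s$ releases nothing after step $u$, and $s\notin O$. So the probability of the event given $(\mathcal V,J_s,U_s)$ is a function $F(\mathcal V)$ of $\mathcal V$ alone. It is the function of Section 3.2 for the table $g^0$ and round $u+1$. Changing $\theta$ moves only $X_{u+1}$, so
$$\partial_\theta\pi(u,\theta)=\mathbb E_{u,\theta}\sum_i\mathbb 1\{J_s=i\}\,U_sd_{i,u}\,\partial_iF(\mathcal V).\tag{7}$$

*Step 2: the scores hide $J_s$.* For $s\le r\le u$, put $\alpha_{i,r}=\theta_rd_{i,r}\sqrt{p_{i,r}}/\sigma$. To define $\tilde Z_{i,r}$, take $X_{i,r+1}-X_{i,r}$, subtract the releases of rounds other than $s$, and multiply by $\sqrt{p_{i,r}}/\sigma$. Then
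$$A_i=\sum_r\alpha_{i,r}\tilde Z_{i,r}\qquad\text{and}\qquad V_i=\sum_r\alpha_{i,r}^2$$
are functions of $\mathcal V$.

Given $J_s=i$ and $U_s=y$, the transitions differ from those under $g^0$ only in the means of the Gaussian steps of score $i$. Hence
$$\mathbb P_{u,\theta}(d\mathcal V,\ J_s=i,\ U_s\in dy)=\frac{p_{i,s}}2\,e^{yA_i-y^2V_i/2}\,\frac{dy}4\,\mathbb P_0(d\mathcal V).\tag{8}$$

Let $\mathcal G=\{\max_iA_i\le1/4\}$. In run $(u,\theta)$,
$$A_i=\sum_r\alpha_{i,r}Z_{i,r}+\mathbb 1\{J_s=i\}U_sV_i.$$
On the event of Lemma 3.1, (6) gives $V_i\le2p_{i,s}\sum_rd_{i,r}^2/\sigma^2\le4/\sigma^2$, so $U_sV_i\le1/20$. By (F4) with $x=1/5$,
$$\mathbb P_{u,\theta}(\mathcal G^c)\le e^{-7q}+Ke^{-\sigma^2/200}\le2e^{-7q}.$$

*Step 3: averaging.* On $\mathcal G$, the exponential in (8) is at most $e$. So the part of (7) on $\mathcal G$ equals $\mathbb E_0[\mathbb 1_{\mathcal G}\,\partial_aF]$ for a direction $a=a(\mathcal V)$ with
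$$0\le a_i\le e\,p_{i,s}d_{i,u}\le e\beta_u.$$
The part on $\mathcal G^c$ is at most $16e^{-7q}\sup_{i,\mathcal V}|\partial_iF|$ in absolute value.

For (a), apply Lemma 3.4(a) and use $\mathbb E_0F=\pi_0$. Integrating over $\theta$ and summing over $u$ with (6) gives
$$|\pi_g-\pi_0|\le x(\pi_0+e^{-q}),\qquad x=Cq\Gamma\le\epsilon/3.$$
A table $g'$ that differs from $g$ only in round $s$ has the same $g^0$. Since $(1+x)/(1-x)\le1+3x\le e^\epsilon$, we get $\pi_g+e^{-q}\le e^\epsilon(\pi_{g'}+e^{-q})$. This proves (a), because $e^\epsilon-1\le2$.

For (b), it suffices to treat the event $\{I_t=j\}$. Then $\pi_0\ge1/W$, and only $u<t$ contribute. Apply Lemma 3.4(b). By (2), $\sum_i|\partial_iP_j|\le2\eta P_j$, so by (6) the first terms of that lemma sum to at most $2e\eta\pi_0$. The second terms sum to at most $8e^2\eta\pi_0$. Since $|\partial_iF|\le5\eta$, the parts on $\mathcal G^c$ sum to at most $80\eta We^{-7q}\le\eta\pi_0$. Thus $|\pi_g-\pi_0|\le66\eta\pi_0$, and we conclude as in (a). ∎

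**Corollary 3.1.** For every $m$ and $\delta\in(0,1)$, some algorithm is $(\epsilon,\delta)$-private against $m$ actions and has
$$R\le C\ln K\Big(\sqrt{KT}\,\ln^2\frac T\delta+\frac{\sqrt{\min\{m,K\}}}\epsilon\,\ln^3\frac T\delta\Big).$$
Some algorithm is $(\epsilon,0)$-private against one action and has
$$R\le C\Big(\sqrt{KT}\,\ln K\ln^2T+\frac{\ln K}\epsilon\Big).$$

*Proof.* Take $q=\ln(T/\delta)$ in the first case and $q=\ln T$ in the second. Choose the largest admissible $\eta$ allowed by Theorem 3.2, and apply Theorem 3.1. If $T<4K$ or $q>\sqrt T$, uniform play already meets the bounds. ∎

## 4 Lower Bounds

### 4.1 Observers of $m$ actions

We use fingerprinting (Bun, Ullman and Vadhan 2014), following the outline of Luu's (2026) bound for joint privacy. We make two changes. The statistic is the set of distinct arms seen in randomly chosen rounds. Also, the score is weighted so that the signal is proportional to the expected size of that set.

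**Theorem 4.1.** If an algorithm is $(\epsilon,\delta)$-private against $m$ actions with $\delta\le T^{-2}$, then
$$R\ge c\min\Big\{K^{1/3}T^{2/3},\ \sqrt K\,(T/\epsilon)^{1/3},\ (KT)^{3/8}(\sqrt m/\epsilon)^{1/4}\Big\}.$$

*Proof.* Put
$$n=\frac{T^2}{2048R^2},\qquad\Delta=\frac{72R}{(K-1)n},\qquad m'=\min\{m,\lfloor T/n\rfloor\},\qquad\nu=\frac{m'n}T\le1.$$
We may assume $R\le T/64$ and $\Delta\le1/800$, since otherwise $R\ge cK^{1/3}T^{2/3}$. Together with $R\ge\sqrt{KT}/20$, this gives $2\le n\le T/10$.

*The instance.* Gains are independent Bernoulli variables given their means. Arm $1$ has mean $1/2$. Arm $i\ge2$ has mean $\mu_i=1/2-\Delta(1-x_i)$. The $x_i$ are independent, and each is $0$, $1$ or uniform on $[0,1]$, with probability $1/3$ each.

Let $O$ consist of $m'$ independent uniform rounds. Let $G_i$ indicate that arm $i$ is played in some round of $O$, and let $T_i$ be its total number of pulls. Define the polynomial $f_i(x)=\mathbb E[G_i\mid x_i=x]$ and put $\bar G=\sum_i\mathbb EG_i$. All sums over $i$ exclude arm $1$.

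*Good arms are seen.* Fix means with $\mu_i=1/2$, and compare them with the instance where $\mu_i=1/2+8R/T$. In the latter, $\mathbb E[T-T_i]\le T/8$, so $T_i\ge n$ with probability at least $3/4$. This event depends on fewer than $n$ samples of arm $i$, each with relative entropy at most $4(8R/T)^2$. By Pinsker's inequality, it has probability at least $1/2$ in the original instance.

Given $T_i\ge n$, arm $i$ is seen with probability at least $1-e^{-\nu}\ge\nu/2$. So $f_i(1)\ge\nu/4$, and
$$\bar G\ge\frac{(K-1)\nu}{12}\ge c\min\Big\{K,\frac{mKT}{R^2}\Big\},\qquad\bar G\ge\frac K{12T}.\tag{9}$$

*Bad arms are seen less.* The regret bound gives $\frac\Delta3\sum_i\mathbb E[T_i\mid x_i=0]\le R$. Hence
$$\sum_if_i(0)\le\frac{3Rm'}{\Delta T}=\frac{(K-1)\nu}{24}\le\frac{\bar G}2.$$

*The observed arms correlate with the gains.* Let
$$w_{i,s}=\mathbb 1\{0<x_i<1\}\,(2-x_i)\,\frac{g_{i,s}-\mu_i}{\mu_i(1-\mu_i)},\qquad|w_{i,s}|\le8.$$
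Differentiating the Bernoulli likelihood and integrating by parts,
$$\mathbb E\Big[G_i\sum_sw_{i,s}\Big]=\frac1{3\Delta}\int_0^1(2-x)f_i'(x)\,dx=\frac{f_i(1)-2f_i(0)+\int_0^1f_i}{3\Delta}=\frac{\mathbb EG_i-f_i(0)}\Delta.$$
Define $G_i^s$ like $G_i$, with $O\setminus\{s\}$ in place of $O$, and put $Y_s=\sum_iw_{i,s}G_i^s$. Since $\sum_s(G_i-G_i^s)\le G_i$,
$$\sum_s\mathbb EY_s\ge\frac{\bar G}{2\Delta}-8\bar G.\tag{10}$$

*Privacy limits the correlation.* Let $Y_s'$ use the same $w_{i,s}$, but take the $G_i^s$ from a run in which the gains of round $s$ are redrawn. Given the means, the $w_{i,s}$ are centered, independent across $i$, and independent of that run. So $\mathbb EY_s'=0$ and $\mathbb E|Y_s'|\le8\sqrt{\bar G}$.

Condition on $O$, the means and both tables. Apply Definition 2.1 to the positive and negative parts of the score, which are at most $8K$, and then average. This gives
$$\mathbb EY_s\le\sinh(\epsilon)\,\mathbb E|Y_s'|+16K\delta\le10\epsilon\sqrt{\bar G}+16K\delta.$$
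By (9), $16KT\delta\le192\bar G$. Combining this with (10),
$$\frac{\bar G}{2\Delta}\le200\bar G+10\epsilon T\sqrt{\bar G}.$$
Since $\Delta\le1/800$, we get $\sqrt{\bar G}\le40\epsilon T\Delta\le C\epsilon R^3/(KT)$. The two cases of the minimum in (9) give the last two terms of the theorem. ∎

**Corollary 4.1 (When privacy is free).** Let $\delta=T^{-2}$, and consider algorithms that are $(\epsilon,\delta)$-private against $m$ actions.

* If $\epsilon\ge\epsilon_m$, one of them has $R\le C\sqrt{KT}\,\ln^4T$.
* If $\epsilon\le\epsilon_m$, all of them have $R\ge c\sqrt{KT}\,\min\{(T/K)^{1/6},(\epsilon_m/\epsilon)^{1/4}\}$.

*Proof.* Substitute the definition of $\epsilon_m$ into Corollary 3.1 and Theorem 4.1. ∎

### 4.2 One action, with and without the user's own

Part (a) below is the standard packing argument. Part (b) uses the idea behind Luu's (2026) bound for cumulative privacy, and shows that two actions are enough for it.

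**Theorem 4.2.**

(a) An algorithm that is $(\epsilon,0)$-private against one action has $R\ge\frac18\min\{T,\ln K/\epsilon\}$, even with full information.

(b) Suppose that for all $s<t$, the pair $(I_s,I_t)$ is $(\epsilon,1/T)$-differentially private with respect to round $s$. Then $R\ge\frac1{16}\min\{T,K/\epsilon\}$.

*Proof.* (a) Let $g^k$ always give gain $1$ to arm $k$ and $0$ to the other arms. Changing one round at a time, $\mathbb P_{g^k}(I_t=k)$ is at most $e^{\epsilon(t-1)}$ times its value on the zero table. Its average over $k$ is therefore at most $K^{-1/2}\le2^{-1/2}$ while $t-1\le\ln K/(2\epsilon)$. Sum the regret over these rounds.

(b) Let $g$ give gain $1/2$ to arm $1$ and $0$ to the others. Some arm $k\ne1$ is pulled $n\le2R/(K-1)$ times in expectation. Let $g^{(s)}$ be $g$ with the gain of arm $k$ raised to $1$ from round $s$ on.

The runs on $g^{(s)}$ and $g^{(s+1)}$ coincide unless $I_s=k$. So for $s<t$, privacy applied to the event $\{I_s=I_t=k\}$ gives
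$$\mathbb P_{g^{(s)}}(I_t=k)-\mathbb P_{g^{(s+1)}}(I_t=k)\le\epsilon\,\mathbb P_g(I_s=k)+1/T.$$
Also $\mathbb P_{g^{(t)}}(I_t=k)=\mathbb P_g(I_t=k)$. Summing over all $s<t$, arm $k$ is pulled at most $n(1+\epsilon T)+T/2$ times in expectation on $g^{(1)}$. Every other pull loses at least $1/2$ there. Hence
$$2R\ge\frac T2-\frac{2R(1+\epsilon T)}{K-1},$$
which gives $R\ge T(K-1)/(4(K+\epsilon T))\ge\frac1{16}\min\{T,K/\epsilon\}$. ∎

## 5 Conclusion

For $T\ge K^{1+\Omega(1)}$, we have determined up to logarithms how much a near-optimal adversarial bandit algorithm must leak to an observer of $m$ other users' actions. For pure single-round privacy, we have also determined the minimax regret. It is $\min\{T,\sqrt{KT}+\ln K/\epsilon\}$, up to logarithmic factors on the $\sqrt{KT}$ term only.

Two questions remain open. For large $m$ and $\epsilon\ll\epsilon_m$, Corollary 3.1 and Theorem 4.1 do not match, so we have located the threshold but not the whole regret curve below it. Also, our guarantee for $m>1$ is approximate, and we do not know the dependence on $m$ when $\delta=0$.
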